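\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\FF{\mathbb F}\def\GG{\mathbb G}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cU{\mathcal U}
\def\cE{\mathcal E}\def\cV{\mathcal V}

\begin{document}

\title[An exact tail threshold for the leader's controls]{An exact tail threshold for the leader's admissible controls in a linear-quadratic partially observed Stackelberg game and its application to multi-agent formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Hu, Shi and Zheng study a linear-quadratic Stackelberg game in which the leader knows less than the followers. They admit every square-integrable control $u$ of the leader that is adapted to the observation it produces. We determine how far this relaxation can go. We take fully informed followers with noisy actuators, who play an open-loop Nash equilibrium given by a solvable Riccati system, and we require $\EE\exp\Psi(\int_0^T|u|^2dt)<\infty$ for a nondecreasing $\Psi$. If $\int_1^\infty\Psi(s)s^{-2}ds=\infty$, then a feedback rule generates at most one such control, and state noise that does not reach the leader's sensor under the zero control stays independent of his observation. If the integral is finite, both statements fail in a formation problem with constant coefficients. In that problem, with control weight $r>0$ and $N$ followers, the leader's value equals $1$ in the first case. In the second case it tends to the complete-information value $r\log(1+1/r)$ as $N\to\infty$. Hence bounded controls and Gaussian controls can miss the value by an arbitrarily large factor, and on the relaxed class the filtering error can depend on the control.
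\end{abstract}
\maketitle

\section{Introduction}

In a leader-follower formation, a follower who wants to finish next to the leader steers towards his forecast of the leader's final position. A leader who measures the followers' positions is therefore measuring their forecast of his own future control. Suppose the followers know something that he does not, such as the location of a target. Then information has a circular route: they expect him to go to the target, so they move towards it, and so he finds it. For followers with noisy actuators, we identify the tail conditions on the leader's control that close this route.

Yong \cite{Y} showed that in a linear-quadratic (LQ) stochastic Stackelberg game the leader has to control a forward-backward stochastic differential equation (FBSDE). Under partial observation his information also depends on his control. The classical remedy \cite{B} is double adaptedness: the control must be adapted to both the controlled and the uncontrolled observation. Zheng and Shi \cite{ZS} used it for Stackelberg games. Sun and Xiong \cite{SX} dropped the second requirement for a single controller of a forward system. Li, Hu, Shi and Zheng \cite{LHSZ} dropped it for a leader who knows less than his $N$ followers. They split his cost into a filtered part and an error part, argue that the error part does not depend on his control, and derive a linear filtering feedback. Lin and Shi \cite{LS} have since carried this scheme over to systems with jumps.

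Earlier work points in two directions. Svensson and Woodford \cite{SW} found that estimation and optimization do not separate when the private sector is better informed than a policymaker, and Lubik, Matthes and Mertens \cite{LMM} found self-fulfilling equilibria in that situation. Both papers concern linear equilibria in discrete time. On the other hand, Brownian noise tends to remove multiplicity. See Frankel and Pauzner \cite{FP} for coordination games and Delarue \cite{D} for nondegenerate Markovian FBSDEs with Lipschitz coefficients. Nam and Xu \cite{NX} allow measurable Markovian coefficients. When the backward component enters the forward drift linearly, as it does here, their uniqueness theorem needs a bounded terminal function. The controls admitted in \cite{LHSZ} may be unbounded, path-dependent and merely measurable functions of the observation. We know of no earlier sharp condition in this generality.

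Let $\Psi$ be nondecreasing, and consider admissible controls with $\EE\exp\Psi(\int_0^T|u|^2dt)<\infty$. Put $I(\Psi)=\int_1^\infty\Psi(s)s^{-2}ds$. Our contributions, for the open-loop game of Section \ref{s2}, are the following.
\begin{enumerate}
\item[{\bf (i)}] Assume (A1)--(A3) below and $I(\Psi)=\infty$. Then any feedback rule generates at most one such control, and hidden state noise stays hidden (Theorem \ref{main}). The horizon, the dimensions and the strength of the coupling are otherwise unrestricted.
\item[{\bf (ii)}] The condition is exact. For every $\Psi$ with $I(\Psi)<\infty$, both conclusions fail in a formation problem with any number of followers. In that problem the error part of the leader's cost is independent of his control if and only if $I(\Psi)=\infty$ (Theorem \ref{example}). The class of \cite{LHSZ} is the case $\Psi=0$.
\item[{\bf (iii)}] In the same problem the leader's value is $1$ if $I(\Psi)=\infty$. Otherwise it tends to the complete-information value as $N\to\infty$, and this value can be arbitrarily small. Thus an LQ game with Gaussian noise can have a Lavrentiev gap of unbounded ratio between bounded and square-integrable controls.
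\item[{\bf (iv)}] For every $\Psi$ with $I(\Psi)<\infty$ we construct a scalar nondegenerate FBSDE, with an analytic terminal function, that has a continuum of solutions with the corresponding tails (Theorem \ref{cascade}).
\end{enumerate}
Several ingredients are borrowed. The threshold is a counterpart of the Tychonoff--T\"acklind uniqueness classes for the heat equation \cite{Ty,Ta}. The iteration in Appendix \ref{appA} is of Osgood type, as in Yudovich \cite{Yu}. Appendix \ref{appB} uses Cole--Hopf solutions of Burgers' equation \cite{H}. It also uses an idea from coding with feedback \cite{SB}, which is to correct rare errors by signals of large amplitude.

Section \ref{s2} sets up the game. Sections \ref{s3} and \ref{s4} treat the followers and the leader. Section \ref{s5} contains the formation problem, and Section \ref{s6} concludes. The appendices prove the two probabilistic results on which the theorems rest.

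\section{Problem Formulation}\label{s2}

Let $W^1$ and $W^2$ be independent multidimensional Brownian motions on $[0,T]$. Let $\FF=\{\cF_t\}$ be the augmented filtration of $W=(W^1,W^2)$. For a filtration $\GG$, let $L^2_\GG$ be the space of $\GG$-progressive processes that are square integrable on $[0,T]\times\Omega$. The followers choose $u_{11},\dots,u_{1N}\in L^2_\FF$, and the leader chooses $u\in L^2_\FF$. The state and the leader's observation are
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_t&=\Big[AX_t+\sum_{i=1}^NB_{1i}u_{1i}(t)+B_2u_t\Big]dt+C_1dW^1_t+C_2dW^2_t,\\
dY_t&=fX_t\,dt+K\,dW^2_t,
\end{aligned}\right.
\end{equation}
with $X_0\in\RR^n$ given and $Y_0=0$. The costs are
\begin{align*}
J_{1i}&=\EE\Big[\int_0^T\big(\langle Q_{1i}X,X\rangle+\langle R_{1i}u_{1i},u_{1i}\rangle\big)dt+\langle G_{1i}X_T,X_T\rangle\Big],\\
J_2&=\EE\Big[\int_0^T\big(\langle Q_2X,X\rangle+\langle R_2u,u\rangle\big)dt+\langle G_2X_T,X_T\rangle\Big].
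\end{align*}
We write $\Pi_i=B_{1i}R_{1i}^{-1}B_{1i}^\top$ and make the following assumptions.
\begin{enumerate}
\item[{\bf (A1)}] All coefficients and $K^{-1}$ are deterministic, measurable and bounded. The matrices $Q_{1i},G_{1i},Q_2,G_2$ are positive semidefinite, and $R_{1i},R_2$ are uniformly positive definite.
\item[{\bf (A2)}] The following Riccati system has a solution on $[0,T]$:
\[
\dot P^i+A^\top P^i+P^iA+Q_{1i}-P^i\sum_{j=1}^N\Pi_jP^j=0,\qquad P^i_T=G_{1i},\qquad 1\le i\le N.
\]
\item[{\bf (A3)}] The followers' actuators are noisy: $B_{1i}=C_1\Xi_i$ for bounded measurable $\Xi_i$.
\end{enumerate}
For example, (A3) holds if $C_1C_1^\top$ is uniformly positive definite.

As in \cite{LHSZ}, the game is open-loop. The leader announces the process $u$, and the followers take it as given. By Lemma \ref{follow} below they have a unique Nash equilibrium. Let $Y^u$ be the resulting observation, $\FF^{Y^u}$ its augmented filtration, and $J_2(u)$ the leader's cost. The admissible set of \cite{LHSZ} is
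\[
\cU_{ad}=\{u\in L^2_\FF:\ u\text{ is }\FF^{Y^u}\text{-progressive}\}.
\]
Throughout, $\Psi:[0,\infty)\to[0,\infty)$ is an arbitrary nondecreasing function, and
\[
\cE(u)=\int_0^T|u_t|^2dt,\qquad
\cU_\Psi=\big\{u\in\cU_{ad}:\EE e^{\Psi(\cE(u))}<\infty\big\},\qquad
I(\Psi)=\int_1^\infty\frac{\Psi(s)}{s^2}ds.
\]
Thus $\cU_0=\cU_{ad}$. The function $\Psi(s)=s/\log(e+s)$ has $I(\Psi)=\infty$. Its class contains all bounded admissible controls and, by Fernique's theorem, all Gaussian ones.

A \emph{feedback rule} is a progressively measurable functional $\gamma(t,y)$ of a continuous path $y$. It \emph{generates} $u$ if $u_t=\gamma(t,Y^u)$ for almost all $(t,\omega)$.

\begin{remark}\label{differences}
Apart from omitting cross terms and inhomogeneous terms and adding (A3), we depart from \cite{LHSZ} in three places.

(a) In \cite[Section 4]{LHSZ} the followers observe $W^1$ and are assumed to know $Y$. This cannot mean that $Y$ is adapted to $W^1$: a continuous semimartingale independent of $W^2$ has zero covariation with $W^2$, whereas $d\langle Y,W^2\rangle=K\,dt$. The followers must therefore see $Y$ as well. Together with $W^1$ and the controls this determines $X$ and $W^2$, so we give them the filtration $\FF$.

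(b) In \cite{LHSZ} the weight $R_2$ is negative definite. Rapidly oscillating deterministic controls of large amplitude then give $\inf J_2=-\infty$, so we take $R_2$ positive. Theorem \ref{main} and the filtering errors do not involve $R_2$.

(c) We use the coupled Riccati system of the Nash game, while \cite{LHSZ} uses $N$ separate equations. Both lead to a reaction of the form \eqref{closed}--\eqref{forecast}, which is all that we use. They coincide in the example of Section \ref{s5}.
\end{remark}

\section{The Followers' Problem}\label{s3}

The next lemma is standard; compare \cite{Y}.

\begin{lemma}\label{follow}
Let (A1) and (A2) hold, and let $u\in L^2_\FF$. The followers' unique Nash equilibrium is $u_{1i}=-R_{1i}^{-1}B_{1i}^\top(P^iX+\varphi^i)$, where
\begin{equation}\label{bsde}
-d\varphi^i_t=\Big[A^\top\varphi^i_t-P^i\sum_{j=1}^N\Pi_j\varphi^j_t+P^iB_2u_t\Big]dt-\zeta^i_t\,dW_t,\qquad\varphi^i_T=0.
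\end{equation}
\end{lemma}

\begin{proof}
Each $J_{1i}$ is strictly convex in $u_{1i}$. So a profile is an equilibrium if and only if $u_{1i}=-R_{1i}^{-1}B_{1i}^\top p^i$ for all $i$, where
\[
-dp^i=(A^\top p^i+Q_{1i}X)dt-q^idW,\qquad p^i_T=G_{1i}X_T.
\]
By It\^o's formula and (A2), this system is equivalent to \eqref{bsde} for $\varphi^i=p^i-P^iX$. The linear system \eqref{bsde} does not contain $X$ and has a unique solution, which then determines $X$.
\end{proof}

Stack the $\varphi^i$ into one vector $\varphi$, and write \eqref{bsde} as $-d\varphi=(\mathbf A\varphi+\mathbf Bu)dt-\zeta\,dW$. Let $\dot U=U\mathbf A$ with $U_0$ the identity, and let $\bar A=A-\sum_j\Pi_jP^j$. Under (A3) there is a bounded deterministic matrix $\Lambda$ such that
\begin{gather}
dX_t=(\bar AX_t+B_2u_t)dt+C_1(dW^1_t+\Lambda\varphi_t\,dt)+C_2dW^2_t,\label{closed}\\
\varphi_t=U_t^{-1}(M_t-a_t),\qquad a_t=\int_0^tU\mathbf Bu\,ds,\qquad M_t=\EE[a_T|\cF_t].\label{forecast}
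\end{gather}

\begin{remark}
For $u\in\cU_{ad}$ the leader knows $a_t$ at time $t$, but he need not know the forecast $M_t$. Through $M$, his future control enters his present filtering error. This does not happen in a forward system.
\end{remark}

\section{The Leader's Problem}\label{s4}

Let $\Phi(t,s)$ be the transition matrix of $\bar A$. Split the components of $W^1$ as $(W^v,W^h)$. Split the columns of $C_1$ as $(C_v,C_h)$ and the rows of $\Lambda$ as $\Lambda_v,\Lambda_h$ accordingly. We call $W^h$ \emph{hidden} if
\[
f(t)\Phi(t,s)C_h(s)=0\qquad\text{for almost all }s<t.
\]
This says that $W^h$ does not enter the observation $Y^0$ produced by $u=0$. The block $W^h$ may be empty.

\begin{theorem}\label{main}
Let (A1)--(A3) hold, and let $I(\Psi)=\infty$.
\begin{enumerate}
\item[(i)] Every feedback rule generates at most one control in $\cU_\Psi$.
\item[(ii)] If $W^h$ is hidden and $u\in\cU_\Psi$, then $(u,Y^u,\varphi,W^v,W^2)$ is independent of $W^h$. Consequently the error $\tilde X_t=X_t-\EE[X_t|\cF^{Y^u}_t]$ satisfies
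\begin{equation}\label{cov}
\EE[\tilde X_t\tilde X_t^\top]\ge\int_0^t\Phi(t,s)C_hC_h^\top\Phi(t,s)^\top ds.
\end{equation}
\end{enumerate}
\end{theorem}

We use the theorem of Fujisaki, Kallianpur and Kunita \cite{FKK} in the following form. Let $d\xi=\beta\,dt+dW'$ and $\xi_0=0$, where $W'$ is an $\FF$-Brownian motion and $\beta\in L^2_\FF$. Let $\GG$ be the augmented filtration of $\xi$, and let $\bar\beta_t=\EE[\beta_t|\cG_t]$. Then $V=\xi-\int\bar\beta\,dt$ is a $\GG$-Brownian motion. Moreover, every square-integrable $\GG$-martingale is a constant plus $\int Z\,dV$ for some $Z\in L^2_\GG$.

\begin{proof}[Proof of Theorem \ref{main}]
In Steps 1--3 we fix $u\in\cU_\Psi$ and a hidden $W^h$. For use in Step 4, we allow $\cF_0$ to contain a coin toss independent of $W$. All $\FF$-martingales are still continuous.

\emph{Step 1: an intermediate filtration.} Set
\[
\xi^v=W^v+\int\Lambda_v\varphi\,dt,\qquad\xi^2=\int K^{-1}dY^u,\qquad\xi=(\xi^v,\xi^2).
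\]
Then $d\xi=\beta\,dt+dW'$ with $W'=(W^v,W^2)$ and $\beta=(\Lambda_v\varphi,K^{-1}fX)$. The process $Y^u$ is adapted to the filtration $\GG$ of $\xi$, and hence so are $u$ and $a$. Since $W^h$ is hidden, \eqref{closed} gives, for almost every $t$,
\[
fX_t=f\Phi(t,0)X_0+f\int_0^t\Phi(t,s)\big[B_2u\,ds+C_vd\xi^v+C_2d\xi^2-C_2K^{-1}fX\,ds\big].
\]
This is a linear Volterra equation for $fX$ with a bounded kernel and $\GG$-adapted data. So $fX\in L^2_\GG$. Put $\bar M_t=\EE[a_T|\cG_t]$ and $\delta=M-\bar M$. By \eqref{forecast},
\begin{equation}\label{beta}
\beta-\bar\beta=(\Lambda_vU^{-1}\delta,\,0),\qquad\delta_T=0.
\end{equation}

\emph{Step 2: the two forecasts agree.} Write $d\bar M=Z\,dV$, and let $Z_v$ be the block of $Z$ that multiplies the first block of $V$. By \eqref{beta},
\[
d\bar M=Z\,dW'+\Theta\delta\,dt,\qquad\Theta=Z_v\Lambda_vU^{-1}.
\]
Hence $\delta+\int\Theta\delta\,dt$ is an $\FF$-martingale. For a constant $c\geq1$ we have $|\bar M_T|^2\le c\,\cE(u)$ and $\int_0^T|\Theta|^2dt\le c\operatorname{tr}\langle\bar M\rangle_T$. Doob's inequality gives $\EE\sup_t|\delta_t|^2<\infty$. Lemma \ref{osgood} now yields $\delta=0$. Thus $V=W'$, and both $W'$ and $\varphi$ are $\GG$-adapted.

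\emph{Step 3: independence.} By Step 2, a bounded $\cG_T$-measurable variable $F$ equals $\EE F$ plus a stochastic integral against $W'$. A bounded $\cF_0\vee\sigma(W^h)$-measurable variable $H$ equals $\EE[H|\cF_0]$ plus a stochastic integral against $W^h$. The two integrals are orthogonal $\FF$-martingales starting at zero, so $\EE[FH]=\EE F\,\EE H$. Therefore
\begin{equation}\label{indep}
\cG_T\text{ is independent of }\cF_0\vee\sigma(W^h).
\end{equation}
This proves the first claim in (ii). By \eqref{closed}, $\tilde X_t-\int_0^t\Phi(t,s)C_hdW^h_s$ is $\cG_T$-measurable, and \eqref{cov} follows.

\emph{Step 4: uniqueness.} Suppose that $\gamma$ generates $u,u'\in\cU_\Psi$. Add an independent fair coin to $\cF_0$, and let $\tilde u$ equal $u$ on heads and $u'$ on tails. The solution of \eqref{closed}--\eqref{forecast} for $\tilde u$ is the corresponding mixture, and so is the observation. Hence $\tilde u_t=\gamma(t,Y^{\tilde u})$ and $\EE e^{\Psi(\cE(\tilde u))}<\infty$.

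Apply Steps 1--3 to $\tilde u$ with $W^h$ empty. By \eqref{indep}, $(W,\tilde u)$ is independent of the coin. So $(W,u)$ and $(W,u')$ have the same law. Since $u$ is a measurable function of $W$, the control $u'$ is the same function of $W$.
\end{proof}

\begin{remark}
Theorem \ref{main} does not assert that every rule generates a control. Nor does it assert that the whole filtering error is independent of $u\in\cU_\Psi$ for general data. It gives the lower bound \eqref{cov}, which is enough to solve the example below.
\end{remark}

\section{Application to multi-agent formation control}\label{s5}

\subsection{Model Formulation}
Let $T=1$. A target $\theta$, a leader robot $x$ and $N$ follower robots move on a line. Let $y^i$ be the position of follower $i$ minus his prescribed offset in the formation. The leader has a noisy sensor for each follower and none for the target. All processes start at zero, and
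\begin{equation}\label{robots}
d\theta=dW^{1,0},\qquad dx=u\,dt,\qquad dy^i=u_{1i}\,dt+dW^{1,i},\qquad dY^i=y^i\,dt+dW^{2,i}.
\end{equation}
The followers want to finish in formation, and the leader wants to finish at the target. For a fixed $r>0$,
\[
J_{1i}=\EE\Big[\int_0^1u_{1i}^2dt+(y^i_1-x_1)^2\Big],\qquad
J_2=\EE\Big[r\int_0^1u^2dt+(x_1-\theta_1)^2\Big].
\]
Assumptions (A1) and (A3) clearly hold. So does (A2), with $P^i=bG_{1i}$ and $b(t)=1/(2-t)$. The target noise $W^{1,0}$ is hidden.

From now on $M_t=\EE[x_1|\cF_t]$. The optimality condition of follower $i$ is $u_{1i}(t)=\EE[x_1-y^i_1|\cF_t]$. So $u_{1i}$ is a martingale and $\EE[y^i_1|\cF_t]=y^i_t+(1-t)u_{1i}(t)$. It follows that
\begin{equation}\label{reaction}
dy^i=b\,(M-y^i)\,dt+dW^{1,i},\qquad dY^i=y^i\,dt+dW^{2,i}.
\end{equation}

With $p(t)=r/(r+1-t)$, completion of squares gives
\begin{equation}\label{square}
J_2(u)=r\log(1+1/r)+r\,\EE\int_0^1\big(u+p\,(x-\theta)/r\big)^2dt,\qquad u\in L^2_\FF.
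\end{equation}
The value under complete information is therefore $r\log(1+1/r)$. It is attained at $w^*_t=\int_0^t(r+1-s)^{-1}d\theta_s$.

For $u\in\cU_{ad}$ the leader knows $x_1$ at time $1$. So the error part in the orthogonal decomposition of $J_2$, which \cite[Remark 4.1]{LHSZ} takes to be independent of $u$, is
\[
\tilde J(u)=\EE\big|\theta_1-\EE[\theta_1|\cF^{Y^u}_1]\big|^2.
\]
Finally, let $\cV_N(\Psi)=\inf\{J_2(u):u\in\cU_\Psi\}$.

\subsection{The threshold and the leader's value}

\begin{theorem}\label{example}
Consider the game \eqref{robots} with $r>0$.
\begin{enumerate}
\item[(i)] Let $I(\Psi)=\infty$ and $N\ge1$. Then $\tilde J=1$ on $\cU_\Psi$ and $\cV_N(\Psi)=1$. The only optimal control in $\cU_\Psi$ is $u=0$.
\item[(ii)] Let $I(\Psi)<\infty$, $N\ge1$ and $t'\in(0,1)$. There is one feedback rule which, for every $\cF_{t'}$-measurable $m$ with $|m|\le1$, generates a control $u\in\cU_\Psi$ with $\EE[x_1|\cF_{t'}]=m$. Some of these controls have $\tilde J(u)<1=\tilde J(0)$. In particular, both conclusions of Theorem \ref{main} fail.
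\item[(iii)] Let $I(\Psi)<\infty$. Then $\lim_{N\to\infty}\cV_N(\Psi)=r\log(1+1/r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $I(\Psi)=\infty$, then $(u,Y^u)$ is independent of $\theta$ by Theorem \ref{main}. So $\tilde J(u)=1$ and $J_2(u)=1+\EE x_1^2+r\,\EE\cE(u)$, which proves (i).

Now let $I(\Psi)<\infty$. We shall choose the forecast $M$ first and the control afterwards. Given a square-integrable martingale $M$, define $y^i$ and $Y$ by \eqref{reaction}. Suppose that $u\in L^2_{\FF^Y}$ satisfies $\int_0^1u\,dt=M_1$. Then $M$ is the forecast produced by $u$, so $Y^u=Y$ and $u\in\cU_{ad}$.

\emph{Step 1: reduction to one statistic.} Put
\[
\nu=N^{-1/2},\qquad\bar y=\frac1N\sum_{i=1}^Ny^i,\qquad\bar Y=\frac1N\sum_{i=1}^NY^i,\qquad\bar W^j=\nu\sum_{i=1}^NW^{j,i}.
\]
Since $\dot b=b^2$, equation \eqref{reaction} gives $d(b\bar y)=b^2M\,dt+\nu b\,d\bar W^1$. Let $\Gamma$ be a Lipschitz function vanishing at $0$ and $1$. Integration by parts yields
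\begin{equation}\label{stat}
-\int_0^1b\dot\Gamma\,d\bar Y=\int_0^1b^2\Gamma M\,dt+\nu\int_0^1b\,(\Gamma\,d\bar W^1-\dot\Gamma\,d\bar W^2).
\end{equation}
Fix $0<t'<t''<1$. Take
\[
\Gamma(t)=\sin^2\big(\tfrac12\min(t-t',\,t''-t)\big)\quad\text{on }[t',t''],\qquad\Gamma=0\quad\text{elsewhere}.
\]
Let $\Sigma(Y)$ be the left side of \eqref{stat} for this $\Gamma$. It is a continuous functional of the path of $Y$ on $[0,t'']$, because $b\dot\Gamma$ has bounded variation.

This choice satisfies $\Gamma^2+\dot\Gamma^2=\Gamma$ almost everywhere. So the noise in \eqref{stat} has variance rate $\nu^2b^2\Gamma$, which is proportional to the weight of $M$. Define the clock $c(t)=\int_{t'}^tb^2\Gamma\,ds$, which is strictly increasing on $[t',t'']$, and let $L=c(t'')\le1$. Then
\[
B_{c(t)}=\int_{t'}^tb\,(\Gamma\,d\bar W^1-\dot\Gamma\,d\bar W^2)
\]
defines a Brownian motion $B$ for the time-changed filtration, and
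\[
\Sigma(Y)=\int_0^LM_{c^{-1}(s)}\,ds+\nu B_L.
\]

Let $\ell\ge1$, and let $m$ be $\cF_{t'}$-measurable with $|m|\le\ell$. Put $C=3\ell^2/(1-t'')$ and $\Psi_1(s)=\Psi(C+Cs)$, so that $I(\Psi_1)<\infty$. Define $M_t=\EE[m|\cF_t]$ on $[0,t']$. On $[t',t'']$ let $M$ be the martingale given by Theorem \ref{cascade} for $\Psi_1$, run in the clock $c$. Keep $M$ constant on $[t'',1]$. Then
\begin{equation}\label{decode}
M_1=g(\Sigma(Y)),\qquad\EE e^{\Psi(C+CM_1^2)}<\infty,
\end{equation}
where $g$ does not depend on $m$. In particular, $M_1$ is $\cF^Y_{t''}$-measurable.

\emph{Step 2: proof of (ii).} Take $\ell=1$, and let
\[
u_t=\mathbf 1_{\{t>t''\}}\,\frac{g(\Sigma(Y))}{1-t''}.
\]
The rule is the same for every $m$. By \eqref{decode} we have $\int_0^1u\,dt=M_1$ and $u\in\cU_\Psi$. Also $\EE[x_1|\cF_{t'}]=m$.

Now take $m=\operatorname{sign}\theta_{t'}$. The variable $M_1-m$ is a stochastic integral against $\bar W^1$ and $\bar W^2$, so it is orthogonal to $\theta_1$. Hence $\EE[x_1\theta_1]=\EE|\theta_{t'}|>0$. Since $x_1$ is $\cF^Y_1$-measurable, $\EE[\theta_1|\cF^Y_1]$ is not zero, and $\tilde J(u)<1$.

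\emph{Step 3: proof of (iii).} Let $w$ be the martingale $w^*$ stopped at time $t'$, or earlier when $|w^*|$ first equals $\ell$. As $t'\uparrow1$ and $\ell\uparrow\infty$, we have $w\to w^*$ in $L^2_\FF$. Neither $J_2(w)$ nor the law of $w$ depends on $N$. By \eqref{square} it is enough, for fixed $t'$ and $\ell$, to find controls $u\in\cU_\Psi$ with $\EE\int_0^1|u-w|^2dt\to0$ as $N\to\infty$.

Apply Step 1 to $m=\int_0^1w\,dt$. Let $\check w_t=\EE[w_t|\cF^Y_t]$, and set
\[
u_t=\check w_t\quad(t\le t''),\qquad
u_t=\frac1{1-t''}\Big(M_1-\int_0^{t''}\check w_s\,ds\Big)\quad(t>t'').
\]
Then $\int_0^1u\,dt=M_1$ and $\cE(u)\le C+CM_1^2$. Hence $u\in\cU_\Psi$ by \eqref{decode}.

On $[0,t']$ we have $dM=(1-t)\,dw$, and therefore
\begin{equation}\label{wM}
w_t=\frac{M_t}{1-t}-\int_0^t\frac{M_s}{(1-s)^2}ds.
\end{equation}
Fix $s\in(0,t']$ and $\varepsilon\in(0,s)$. Use \eqref{stat} with a new $\Gamma\ge0$, supported in $[s-\varepsilon,s]$ and normalized by $\int b^2\Gamma\,dt=1$. Since $d\langle M\rangle\le dt$ on $[0,t']$, we obtain
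\[
\big\|M_s-\EE[M_s|\cF^Y_s]\big\|_{L^2}\le\sqrt\varepsilon+C_\varepsilon N^{-1/2}.
\]
So the left side tends to zero as $N\to\infty$, and it is bounded by $\ell$. By \eqref{wM}, $\|w_t-\check w_t\|_{L^2}\to0$ boundedly for $t\le t'$. The same holds for $t>t'$, because $w_t=w_{t'}$ there. Theorem \ref{cascade} gives $\|M_1-m\|_{L^2}\to0$. Since $m-\int_0^{t''}w\,dt=(1-t'')w_{t'}$, we conclude that $\EE\int_0^1|u-w|^2dt\to0$.
\end{proof}

\begin{remark}
Let $\Psi(s)=s/(\log s)^\alpha$ for large $s$. The value is $1$ for $\alpha\le1$, and it tends to $r\log(1+1/r)$ for $\alpha>1$. The latter number tends to zero with $r$, so the ratio of the two values is unbounded.

The lower bound $1$ applies to all bounded admissible controls and to all Gaussian ones. The Gaussian ones include every admissible filtering feedback given by linear equations with deterministic coefficients and driven by an innovation Brownian motion, as in \cite{LHSZ}. The bound also applies to doubly adapted controls, because $Y^0$ is independent of $\theta$. In Witsenhausen's counterexample \cite{Wi}, the strategies that beat the affine ones have Gaussian or lighter tails. Here no control with such tails gains anything.
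\end{remark}

\begin{remark}
The gain in (iii) relies on the open-loop convention that the followers accept the announced process $u$. Part (ii) shows that announcing only a feedback rule need not determine their forecast.
\end{remark}

\section{Conclusion}\label{s6}

We have studied the relaxed admissible class of \cite{LHSZ} for fully informed followers with noisy actuators. Under (A1)--(A3), the condition $I(\Psi)=\infty$ ensures that a feedback rule generates at most one control in $\cU_\Psi$ and that hidden noise stays hidden. The formation problem shows that no other nondecreasing $\Psi$ ensures either property. It also shows that, with many followers, crossing the threshold can move the leader from the value without information almost to the value with complete information.

Sharpness is proved for that formation problem, and we do not claim it for every system. Followers with noisy observations of their own are not treated here.

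\appendix

\section{Uniqueness for a Linear Backward Equation}\label{appA}

\begin{lemma}\label{osgood}
Let $\GG\subset\FF$ be filtrations satisfying the usual conditions, and let $I(\Psi)=\infty$. Let $\cE\ge0$ be an integrable random variable with $\EE e^{\Psi(\cE)}<\infty$. Let $\bar M$ be a continuous $\RR^d$-valued $\GG$-martingale and $\Theta$ an $\FF$-progressive $d\times d$ matrix process such that, for some $c\ge1$,
\[
|\bar M_T|^2\le c\,\cE,\qquad\int_0^T|\Theta|^2dt\le c\operatorname{tr}\langle\bar M\rangle_T.
\]
Let $\delta$ be continuous and $\FF$-adapted, with $\EE\sup_t|\delta_t|^2<\infty$ and $\delta_T=0$. If $\delta+\int\Theta\delta\,dt$ is an $\FF$-martingale, then $\delta=0$.
\end{lemma}

\begin{proof}
For $j\ge0$ write $p=2^j$ and $\sigma_j=\inf\{s\ge1:\Psi(s)\ge16p\}$. These numbers are finite because $\Psi$ is unbounded, and they tend to infinity. On $[\sigma_j,\sigma_{j+1})$ we have $\Psi<32p$, so this interval contributes at most $32p/\sigma_j$ to $I(\Psi)$. Hence
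\begin{equation}\label{diverge}
\sum_j2^j/\sigma_j=\infty.
\end{equation}
Below, $C$ denotes constants independent of $j$. By Markov's inequality, $\PP(\cE>\sigma_j)\le Ce^{-16p}$.

\emph{Step 1: the tail of $\int|\Theta|^2dt$.} Let $z=\sqrt{c\sigma_j}\ge1$. We have
\[
|\bar M_t|\le z+\EE\big[|\bar M_T|\mathbf 1_{\{\cE>\sigma_j\}}\big|\cG_t\big].
\]
Doob's maximal inequality and the Cauchy--Schwarz inequality give $\PP(\sup_t|\bar M_t|>2z)\le Ce^{-8p}$.

Each coordinate of $\bar M-\bar M_0$ is a time-changed Brownian motion. A Brownian motion stays in $[-4z,4z]$ for a time $128pz^2$ with probability at most $\frac4\pi e^{-\pi^2p}$. Therefore, with $c'=128dc^2$,
\begin{equation}\label{tail}
\PP\Big(\int_0^T|\Theta|^2dt>c'p\,\sigma_j\Big)\le Ce^{-8p}.
\end{equation}

\emph{Step 2: one backward step.} Let $0\le t\le t'\le T$ with $t'-t\le p/(c'\sigma_j)$. Put
\[
\rho=t'\wedge\inf\Big\{s\ge t:\int_t^s|\Theta|\ge p\Big\}.
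\]
On $\{\rho<t'\}$ the Cauchy--Schwarz inequality gives $\int_0^T|\Theta|^2>c'p\sigma_j$. So $\PP(\rho<t')\le Ce^{-8p}$ by \eqref{tail}.

Let $\dot{\mathcal R}=\mathcal R\Theta$ with $\mathcal R_t$ the identity. On $[t,\rho]$ the operator norm of $\mathcal R$ is at most $e^p$. There $\mathcal R\delta$ is a local martingale dominated by $e^p\sup|\delta|$, so $\delta_t=\EE[\mathcal R_\rho\delta_\rho|\cF_t]$. Consequently
\[
\EE|\delta_t|\le e^p\big(\EE|\delta_{t'}|+Ce^{-4p}\big).
\]
Thus there is $j_0$ such that, for $j\ge j_0$,
\begin{equation}\label{halve}
\EE|\delta_{t'}|\le e^{-2\cdot2^{j+1}}\quad\Longrightarrow\quad\EE|\delta_t|\le e^{-2\cdot2^j}.
\end{equation}

\emph{Step 3: iteration.} Fix $t$ and $i\ge j_0$. By \eqref{diverge} there is $k$ with $\sum_{j=i}^k2^j/(c'\sigma_j)\ge T$. Start from $\delta_T=0$ and apply \eqref{halve} for $j=k,k-1,\dots,i$, with step lengths that add up to $T-t$. This gives $\EE|\delta_t|\le e^{-2\cdot2^i}$. Let $i\to\infty$.
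\end{proof}

\section{Nonuniqueness for a Fully Coupled Forward-Backward Equation}\label{appB}

Let $B$ be a scalar Brownian motion on $[0,L]$ for a filtration $\{\cF_s\}$, where $\cF_0$ need not be trivial. Consider
\begin{equation}\label{fbsde}
dS_s=M_s\,ds+\nu\,dB_s,\quad S_0=0,\qquad dM_s=Z_s\,dB_s,\quad M_L=g(S_L).
\end{equation}

\begin{theorem}\label{cascade}
Let $I(\Psi)<\infty$, $\ell\ge1$ and $L,\nu\in(0,1]$. There is an increasing real-analytic function $g$, depending only on these data, with the following property. For every $\cF_0$-measurable $m$ with $|m|\le\ell$, equation \eqref{fbsde} has a solution with
\[
M_0=m,\qquad\EE\int_0^LZ_s^2\,ds<\infty,\qquad\EE e^{\Psi(M_L^2)}<\infty.
\]
For these solutions $\EE|M_L-m|^2\to0$ as $\nu\to0$, when $\Psi$, $\ell$, $L$ and the law of $m$ are fixed.
\end{theorem}

The martingale $M$ will follow a sequence of bounded solutions $v_k$ of Burgers' equation. Each change from $v_k$ to $v_{k+1}$ leaves a very small discrepancy. The next stage removes it, at the price of a very rare move to a larger amplitude. The condition $I(\Psi)<\infty$ lets all the stages fit into $[0,L]$.

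\begin{proof}
\emph{Step 1: levels and times.} Put $\ell_k=22^k\ell$ and $\varepsilon_k=4\Psi(4\ell_{k+2}^2)/\ell_k^2$ for $k\ge0$. Since $\Psi(s)/s\le2\int_s^{2s}\Psi(t)t^{-2}dt$, we have $\sum_k\varepsilon_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}\varepsilon_k<L/2$, and set
\[
h_k=\kappa2^{-k}+\sum_{k_0\le j\le k}2^{j-k}\varepsilon_j,
\]
where $\kappa>0$ is chosen so that $\sum_{k\ge0}h_k=L$. Define
\[
s_0=0,\qquad s_{k+1}=s_k+h_k,\qquad\eta_k=\exp\big(-\ell_k^2h_k/(2\nu^2)\big).
\]
The numbers $\ell_k$ and $h_k$ do not depend on $\nu$. We have $h_{k+1}\ge h_k/2$, $\ell_kh_k\to\infty$ and $\ell_k^2h_k\ge242^k\kappa$. The sequence $\eta_k$ is decreasing, and
\begin{equation}\label{budget}
e^{\Psi(4\ell_{k+2}^2)}\eta_k\le e^{-\ell_k^2h_k/4}\qquad(k\ge k_0).
\end{equation}

\emph{Step 2: the functions $v_k$ and $g$.} We define even finite measures $\mu_k$ on $[-\ell_k,\ell_k]$ for $k\ge1$, starting with Lebesgue measure for $\mu_1$. Given $\mu_k$, let
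\[
\pi_k(s,y;d\lambda)=\frac{e^{(\lambda y-\lambda^2s/2)/\nu^2}\mu_k(d\lambda)}{H_k(s,y)},\qquad
v_k(s,y)=\int\lambda\,\pi_k(s,y;d\lambda),
\]
where $H_k$ normalizes $\pi_k$ to a probability measure. Then $|v_k|\le\ell_k$ and $v_k=\nu^2\partial_y\log H_k$.

For $\phi$ bounded on $[-\ell_k,\ell_k]$, the function $F_k=\int\phi\,d\pi_k$ is a ratio of two solutions of the backward heat equation. Differentiation gives
\begin{equation}\label{pde}
\partial_sF_k+v_k\partial_yF_k+\tfrac{\nu^2}2\partial_y^2F_k=0,\qquad
\partial_yF_k=\nu^{-2}\operatorname{Cov}_{\pi_k}(\phi(\lambda),\lambda).
\end{equation}
In particular $v_k$ satisfies the first equation, and $0\le\partial_yv_k\le\ell_k^2/\nu^2$.

Let $\mu_{k+1}=\mu_k+c_k(\delta_{\ell_{k+1}}+\delta_{-\ell_{k+1}})$, where $\delta_z$ is the unit mass at $z$. Then
\begin{equation}\label{mix}
\pi_{k+1}(s_{k+1},y)=\frac{\pi_k(s_{k+1},y)+q_k(y)\delta_{\ell_{k+1}}+q_k(-y)\delta_{-\ell_{k+1}}}{1+q_k(y)+q_k(-y)},
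\end{equation}
with $q_k(y)=c_k\exp\{(\ell_{k+1}y-\ell_{k+1}^2s_{k+1}/2)/\nu^2\}/H_k(s_{k+1},y)$. Choose $c_k>0$ so that $q_k(11\ell_kh_k)=1$. Since $(\log q_k)'\ge21\ell_k/\nu^2$,
\begin{equation}\label{gap}
q_k(y)\le\eta_k\ \text{ for }y\le10\ell_kh_k,\qquad
q_k(y)\ge1/\eta_k\ \text{ for }y\ge12\ell_kh_k.
\end{equation}
With $\mu=\lim_k\mu_k$, define
\[
g(y)=\frac{\int\lambda\,e^{(\lambda y-\lambda^2L/2)/\nu^2}\mu(d\lambda)}{\int e^{(\lambda y-\lambda^2L/2)/\nu^2}\mu(d\lambda)}.
\]
To see that this makes sense, let $y$ range over a bounded interval. Each $H_k$ decreases in $s$. For large $k$, \eqref{gap} therefore gives $H_{k+1}(s_{k+1},y)\le(1+2\eta_k)H_k(s_k,y)$. So $H_k(s_k,y)\le C$ uniformly in $k$ and $y$. For large $k$ and every $s\ge s_{k+1}$, the atoms at $\pm\ell_{k+1}$ then contribute at most $2C\eta_k$ to the normalizing integral.

Since $\sum_k\ell_{k+1}\eta_k<\infty$, both integrals defining $g$ converge for all $y$. So $g$ is real analytic, and $\nu^2g'$ is a positive variance. Dominated convergence also gives
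\begin{equation}\label{limit}
v_k(s_k,y_k)\to g(y)\qquad\text{whenever }y_k\to y.
\end{equation}

\emph{Step 3: the martingale.} We construct $M$ in stages, always with $dS=M\,ds+\nu\,dB$. In stage $0$ we keep $M=m$ until
\[
\rho_1=s_1\wedge\inf\{s:\nu|B_s|=\ell_0h_0\}.
\]
Stage $k\ge1$ starts at a stopping time $\rho_k$ for which
\begin{equation}\label{inv}
\rho_k\le s_k,\qquad\sup_{s\le\rho_k}|M_s|\le\ell_k,\qquad
|S_{\rho_k}+(s_k-\rho_k)M_{\rho_k}|\le4\ell_kh_k.
\end{equation}
This holds for $k=1$, because the last quantity is then at most $2\ell_0h_0$. The stage has three phases.
\begin{enumerate}
\item[(a)] On $[\rho_k,s_k]$ let $dM=-\nu\,dB/(s_{k+1}-s)$.
\item[(b)] From time $s_k$ let $dM=dB/(s_k'-s)$, where $s_k'=s_k+\nu^2h_k/\ell_{k+1}$. Continue until $M_s=v_k(s,S_s)$, which we call a \emph{lock}, or until $M_s=\pm\ell_{k+1}$, which we call an \emph{escape}. One of these happens before $s_k'$, because the quadratic variation would be infinite at $s_k'$.
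\item[(c)] After a lock, keep $M_s=v_k(s,S_s)$. Then $S$ solves an equation with Lipschitz drift, and $dM=\nu\,\partial_yv_k\,dB$ by \eqref{pde}. After an escape, keep $M$ constant.
\end{enumerate}
The stage is \emph{aborted} as soon as $|M_s-M_{\rho_k}|=\ell_k$ in phase (a), or $\nu|B_s-B_{s_k}|=\ell_kh_k$ at a time $s<s_{k+1}$ in phase (b) or (c). Let $\rho_{k+1}$ be the time of the abort if there is one, and $s_{k+1}$ otherwise.

We check \eqref{inv} for $k+1$. Clearly $|M|\le\ell_{k+1}$ during the stage. Put $\hat S_s=S_s+(s_{k+1}-s)M_s$. In phase (a) we have $d\hat S=0$, so $|\hat S|\le5\ell_kh_k$, and also $|M|\le2\ell_k$. If phase (b) is reached, it follows that $|S_{s_k}|\le7\ell_kh_k$. In phases (b) and (c) we then have
\[
|\hat S_s|\le|S_{s_k}|+\ell_{k+1}h_k+\nu|B_s-B_{s_k}|\le30\ell_kh_k\le4\ell_{k+1}h_{k+1}.
\]
So \eqref{inv} holds for all $k$, and $M$ stopped at $\rho_k$ is a bounded stochastic integral against $B$.

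Let $\Omega_k=\{\rho_k=s_k\}$. The quadratic variation of $M$ in phase (a) is at most $\nu^2/h_k$. The exponential martingale inequality bounds the probability of each kind of abort by $2\eta_k$. Hence
\begin{equation}\label{abort}
\PP(\Omega_{k+1}^c)\le4\eta_k\qquad(k\ge0).
\end{equation}
By the Borel--Cantelli lemma, almost surely $\Omega_k$ occurs for all large $k$. In particular $\rho_k\uparrow L$.

\emph{Step 4: the discrepancy between stages.} Let $k\ge1$, and work on $\Omega_{k+1}$. The integral of $|M|$ over phase (b) is at most $\ell_{k+1}(s_k'-s_k)\le\ell_kh_k$. After a lock we therefore have
\[
|S_{s_{k+1}}|\le(7+1+1+1)\ell_kh_k=10\ell_kh_k,
\]
where the terms come from $S_{s_k}$, phase (b), phase (c) and the noise. After an escape to $\pm\ell_{k+1}$ we have
\[
\pm S_{s_{k+1}}\ge(22-2-7-1)\ell_kh_k=12\ell_kh_k.
\]
Let $\varpi=\pi_k(s_{k+1},S_{s_{k+1}})$ after a lock and $\varpi=\delta_{\pm\ell_{k+1}}$ after an escape. In both cases $\varpi$ has mean $M_{s_{k+1}}$. By \eqref{mix} and \eqref{gap},
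\begin{equation}\label{close}
\pi_{k+1}(s_{k+1},S_{s_{k+1}})=(1-\alpha)\varpi+\alpha\varpi',\qquad0\le\alpha\le2\eta_k,
\end{equation}
for some probability measure $\varpi'$ on $[-\ell_{k+1},\ell_{k+1}]$. Taking means gives
\begin{equation}\label{discrepancy}
|M_{s_{k+1}}-v_{k+1}(s_{k+1},S_{s_{k+1}})|\le4\ell_{k+1}\eta_k\qquad\text{on }\Omega_{k+1}.
\end{equation}
For $k\ge1$ put $d_k=\EE[\,|M_{s_k}-v_k(s_k,S_{s_k})|;\Omega_k]$. Then $d_k\le4\ell_k\eta_{k-1}$ for $k\ge2$.

\emph{Step 5: a moment recursion.} Let $\phi\ge0$ be even and convex, and let $F_k=\int\phi\,d\pi_k$. Put $e_k=\EE[F_k(s_k,S_{s_k});\Omega_k]$. We claim that
\begin{equation}\label{rec}
e_{k+1}\le e_k+\phi(\ell_{k+1})(6\eta_{k-1}+2d_k)\qquad(k\ge1).
\end{equation}
Work on $\Omega_k$. Let $\tau$ be the escape time of stage $k$ if there is an escape, and $\rho_{k+1}$ otherwise. By \eqref{pde}, the process $D_s=M_s-v_k(s,S_s)$ has drift $-(\partial_yv_k)D_s$. It does not change sign on $[s_k,\tau]$, and it vanishes after a lock. Since $\partial_yv_k\ge0$, the process $|D_{s\wedge\tau}|$ is a bounded supermartingale. At an escape $|D_\tau|\ge\ell_{k+1}-\ell_k\ge1$, so
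\begin{equation}\label{escape}
\PP(\Omega_k\cap\{\text{escape in stage }k\})\le d_k.
\end{equation}
By \eqref{pde} again, $F_k(s,S_s)$ has drift $(\partial_yF_k)D_s$, and $|\partial_yF_k|\le\ell_k\phi(\ell_k)/\nu^2$. Before $\tau$ this drift vanishes outside $[s_k,s_k']$. Therefore
\begin{equation}\label{drift}
\EE[F_k(\tau,S_\tau);\Omega_k]\le e_k+\nu^{-2}\ell_k\phi(\ell_k)(s_k'-s_k)d_k\le e_k+\phi(\ell_{k+1})d_k.
\end{equation}
On the part of $\Omega_k\cap\Omega_{k+1}$ where stage $k$ locks, we have $\tau=s_{k+1}$, and \eqref{close} gives
\[
F_{k+1}(s_{k+1},S_{s_{k+1}})\le F_k(\tau,S_\tau)+2\eta_k\phi(\ell_{k+1}).
\]
By \eqref{abort} and \eqref{escape}, the rest of $\Omega_{k+1}$ has probability at most $4\eta_{k-1}+d_k$. There we use $F_{k+1}\le\phi(\ell_{k+1})$. Together with \eqref{drift} and $F_k\ge0$, this proves \eqref{rec}.

\emph{Step 6: conclusion.} First take $\phi(z)=z^2$. By \eqref{rec}, $\sup_ke_k<\infty$. By Jensen's inequality and \eqref{abort},
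\[
\EE M_{\rho_k}^2\le e_k+2\ell_kd_k+4\ell_k^2\eta_{k-1},
\]
which is bounded in $k$. So $M=m+\int Z\,dB$ with $\EE\int_0^LZ^2ds<\infty$, and $M$ and $S$ extend continuously to $L$. By \eqref{discrepancy} and \eqref{limit}, almost surely
\[
M_L=\lim_kv_k(s_k,S_{s_k})=g(S_L).
\]
Thus \eqref{fbsde} holds. For general $\phi$, Jensen's inequality, Fatou's lemma and \eqref{rec} give
\begin{equation}\label{final}
\EE\phi(M_L)\le e_1+\sum_{k\ge1}\phi(\ell_{k+1})(6\eta_{k-1}+2d_k).
\end{equation}

Next take $\phi(z)=\int_0^{|z|+1}e^{\Psi(t^2)}dt$. This function is even and convex, and it satisfies
\[
\phi(z)\ge e^{\Psi(z^2)},\qquad\phi(\ell_{k+1})\le2\ell_{k+1}e^{\Psi(4\ell_{k+1}^2)}.
\]
By \eqref{budget}, the series in \eqref{final} converges. Hence $\EE e^{\Psi(M_L^2)}<\infty$.

Finally, return to $\phi(z)=z^2$ and let $\nu\to0$. On $\Omega_1$, the measure $\pi_1(s_1,S_{s_1})$ is the normal law with mean $m+\nu B_{h_0}/h_0$ and variance $\nu^2/h_0$, conditioned on $[-\ell_1,\ell_1]$. This law converges weakly to $\delta_m$ almost surely, and $\PP(\Omega_1)\to1$. So $d_1\to0$ and $e_1\to\EE m^2$. The series in \eqref{final} tends to zero by dominated convergence. Since $M$ is a martingale,
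\[
0\le\EE|M_L-m|^2=\EE M_L^2-\EE m^2\to0.\qedhere
\]
\end{proof}

\end{document}
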